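# A SHORT PROOF OF OPTIMALITY CONDITIONS FOR D.C. VECTOR PROBLEMS WITH D.C. CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gadhi and Metrane proved a multiplier rule for local weak minimal solutions of a D.C. vector problem with a D.C. constraint, under continuity assumptions, a Slater condition and a metric inequality. We give a short proof of this rule under the same hypotheses. It uses only the separation theorem and two textbook facts on convex subdifferentials. We also observe that their sufficient condition, at a feasible point, follows directly from Hiriart-Urruty's criterion for unconstrained problems.

2020 *Mathematics Subject Classification:* Primary 90C29; Secondary 90C26, 90C46.

*Key words:* D.C. mapping, Weak minimality, Multiplier rule, Metric inequality, Theorem of the alternative.

## 1. Introduction

Multiplier rules for D.C. problems are often obtained by linearizing the concave parts of the data. Pang, Razaviyayn and Alvarado [11] reduce stationarity for scalar D.C. programs to convex programs under a pointwise Slater condition. Guo and Li [8] study vector problems with a constraint $h(x)-k(x)\in -Z^+$. Shafie and Bozorgnia [13] revisit those problems with a theorem of the alternative, and obtain conditions in which the multiplier of the objective may vanish. Correa, López and Pérez-Aros [3] treat scalar objectives when a D.C. mapping is constrained to a closed convex set. Reverse convex constraints are considered in [6].

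This note concerns the problem

$$
(P)\qquad \begin{cases} Y^+\text{-Minimize } f(x)-g(x)\\ \text{subject to } h(x)-k(x)\notin -\operatorname{int}Z^+,\end{cases}
$$

with $Y^+$-convex mappings $f,g:X\to Y\cup\{+\infty\}$ and continuous $Z^+$-convex mappings $h,k:X\to Z\cup\{+\infty\}$. The main theorem of Gadhi and Metrane [7, Theorem 3.5] is a multiplier rule for $(P)$ in which the multiplier of the objective is nonzero. It assumes continuity of $f$ at the solution, a Slater condition on $k$, and a metric inequality.

The proof in [7], the only earlier one known to us, scalarizes by the oriented distance function and penalizes the resulting locally Lipschitz problem. It then applies Clarke's sum rule, Lemaire's chain rule, Rockafellar's theorem on normals to the complement of an epi-Lipschitz set, and a normal cone formula of Combari, Laghdir and Thibault.

The proof below needs none of these results. We show that one system of three convex inequalities has no solution, and a single separation then gives all the multipliers. The metric inequality enters through one convex combination, with no Lipschitz estimate.

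Several ideas are borrowed. The sets $C$ and $S$ and the linearization of $g$ come from [7]. Replacing a reverse convex constraint by a half-space is classical; see Meyer [10]. The final separation is of the kind used in [13]. The term $te$ in (3.7) is an exact penalty in the spirit of Clarke [1, Proposition 2.4.3] and of Ye's vector version [14]; see Burke [2] for the derivation of multiplier rules from penalties. The convex combination is adapted from the usual proof that a convex function bounded above on a ball is continuous. Our contribution is to combine these ideas in the system (3.7).

Section 2 fixes the notation and lists the tools. Section 3 proves the multiplier rule, and Section 4 deals with sufficiency.

## 2. Preliminaries

Let $X,Y,Z$ be real Banach spaces, and let $Y^+\subset Y$ and $Z^+\subset Z$ be closed convex cones with nonempty interior. We write $y\le y'$ if $y'-y\in Y^+$, and $y<y'$ if $y'-y\in\operatorname{int}Y^+$. Thus $y\le y'<y''$ implies $y<y''$. A continuous linear functional is *positive* if it is nonnegative on the cone; the set of such functionals is denoted $(-Y^+)^\circ$ in [7]. If $y^*\ne0$ is positive and $y<0$, then $\langle y^*,y\rangle<0$. The same notation is used in other ordered spaces.

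As in [7], $(+\infty)-(+\infty)=+\infty$, while $y-(+\infty)=-\infty$ lies strictly below every vector. A mapping $f$ is $Y^+$-convex if

$$f(sx+(1-s)x')\le sf(x)+(1-s)f(x')\qquad(x,x'\in X,\ 0<s<1).$$

We put $y^*\circ f=+\infty$ outside $\operatorname{dom}f$. A mapping that is finite and continuous at a point is finite near that point.

Throughout, $\bar x$ is a point at which $f,g,h,k$ are finite, as the optimality conditions presuppose. It is a *local weak minimal solution* if it is feasible and no feasible $x$ near $\bar x$ satisfies $(f-g)(x)<(f-g)(\bar x)$. We set

$$\partial^v g(\bar x)=\{T\in L(X,Y): T(x-\bar x)\le g(x)-g(\bar x)\ \text{ for all }x\in X\}.$$

The symbol $\partial$ denotes the subdifferential of convex analysis, and $d(x,A)$ is the distance from $x$ to $A$.

**Proposition 2.1** [4, Chapter I, Propositions 5.2 and 5.6]. *Let $\varphi,\psi:X\to\mathbb R\cup\{+\infty\}$ be convex and finite at $\bar x$, with $\varphi$ continuous at $\bar x$. Then $\partial\varphi(\bar x)\neq\emptyset$ and $\partial(\varphi+\psi)(\bar x)=\partial\varphi(\bar x)+\partial\psi(\bar x)$.*

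The other tool is the classical convex theorem of the alternative, which goes back to [5].

**Lemma 2.2.** *Let $W$ be a normed space ordered by a convex cone $W^+$ with nonempty interior. Let $D$ be a nonempty convex set and $G:D\to W$ a $W^+$-convex mapping. If $G(x)<0$ has no solution in $D$, then $w^*\circ G\ge0$ on $D$ for some positive $w^*\neq0$.*

*Proof.* The open convex set $G(D)+\operatorname{int}W^+$ does not contain $0$. By the separation theorem, some $w^*\in W^*$ satisfies $\langle w^*,G(x)+sp\rangle>0$ for all $x\in D$, $p\in\operatorname{int}W^+$ and $s>0$. Letting $s\to\infty$ shows that $w^*$ is positive, and letting $s\downarrow0$ gives the inequality. $\square$

## 3. Necessary optimality conditions

Following [7], put

$$C=\{x\in X:k(x)\le k(\bar x)\},\qquad S=\{x\in X:h(x)<k(\bar x)\}.$$

**Theorem 3.1** [7, Theorem 3.5]. *Let $\bar x$ be a local weak minimal solution of $(P)$ at which $f$ is continuous. Suppose that $k(a)<k(\bar x)$ for some $a\in X$, and that for some $\kappa>0$*

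$$d(x,C\setminus S)\le\kappa\,[\,d(x,C)+d(x,X\setminus S)\,]\quad\text{for all $x$ near }\bar x.\tag{3.1}$$

*Then for each $T\in\partial^v g(\bar x)$ there are positive functionals $y^*\in Y^*\setminus\{0\}$ and $z_1^*,z_2^*\in Z^*$ such that $\langle z_2^*,h(\bar x)-k(\bar x)\rangle=0$ and*

$$y^*\circ T\in\partial(y^*\circ f)(\bar x)+\partial(z_1^*\circ k)(\bar x)-\partial(z_2^*\circ h)(\bar x).\tag{3.2}$$

In [7] the right side of (3.2) has the further summand $N^c_{\operatorname{dom}f}(\bar x)$. This normal cone is $\{0\}$, because $\bar x$ is interior to $\operatorname{dom}f$.

*Proof.* Translate so that $\bar x=0$. Subtract $f(0)+T$ from $f$, subtract $g(0)+T$ from $g$, and subtract $k(0)$ from both $h$ and $k$. This reduces the theorem to the case

$$T=0,\quad f(0)=g(0)=0,\quad g\ge0,\quad k(0)=0,\quad C=\{k\le0\},\quad S=\{h<0\}.$$

Every point of $C\setminus S$ is feasible, since $h\le h-k$ on $C$. Since also $f-g\le f$,

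$$\text{no $w\in C\setminus S$ near $0$ satisfies } f(w)<0.\tag{3.3}$$

*Step 1: a half-space outside $S$.* We find a positive $z^*\in Z^*$ with $\langle z^*,h(0)\rangle=0$, a subgradient $u^*\in\partial(z^*\circ h)(0)$ and a number $c>0$ such that

$$d(x,X\setminus S)\le c\max\{0,-\langle u^*,x\rangle\}\quad\text{for all $x$ near }0.\tag{3.4}$$

If $0\notin\overline S$, take $z^*=0$, $u^*=0$ and $c=1$.

Otherwise $h(0)\le0$ by continuity, while $h(0)<0$ fails by feasibility. Lemma 2.2, applied to the constant mapping $h(0)$, gives a positive $z^*\ne0$ with $\langle z^*,h(0)\rangle\ge0$, and hence $\langle z^*,h(0)\rangle=0$. By Proposition 2.1 we may choose $u^*\in\partial(z^*\circ h)(0)$. On the nonempty set $S$ we have $\langle u^*,x\rangle\le\langle z^*,h(x)\rangle<0$. So $u^*\neq0$, the half-space $\{u^*\ge0\}$ lies in $X\setminus S$, and (3.4) holds with $c=1/\|u^*\|$.

*Step 2: an inconsistent convex system.* Fix $e\in\operatorname{int}Y^+$. Choose an open ball $B$ with centre $0$ and radius $r$ on which $f\le e$, $k$ is finite, and (3.1), (3.3) and (3.4) hold. After multiplying $z^*$ and $u^*$ by $\kappa c/r$, we have

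$$d(x,C\setminus S)\le r\max\{0,-\langle u^*,x\rangle\}+\kappa\,d(x,C)\qquad(x\in B),\tag{3.5}$$

and in particular

$$d(x,C\setminus S)\le r\max\{0,-\langle u^*,x\rangle\}\qquad(x\in B\cap C).\tag{3.6}$$

We claim that no $(x,t)\in B\times(0,\infty)$ satisfies

$$f(x)+te<0,\qquad k(x)<0,\qquad -\langle u^*,x\rangle-t<0.\tag{3.7}$$

Suppose that $(x,t)$ does. The convex set $B\cap C$ contains $0$ and $x$, hence also $x/(1+t)$. By (3.6), the distance from this last point to $C\setminus S$ is less than $rt/(1+t)$. So $C\setminus S$ contains a point

$$w=\frac{x+tv}{1+t}\qquad\text{with }v\in B.$$

By convexity, $w\in B$ and

$$(1+t)f(w)\le f(x)+tf(v)\le f(x)+te<0.$$

This contradicts (3.3).

*Step 3: separation.* Apply Lemma 2.2 to (3.7) in $Y\times Z\times\mathbb R$. There are positive $y^*,z_1^*$ and $\lambda\ge0$, not all zero, such that

$$\langle y^*,f(x)+te\rangle+\langle z_1^*,k(x)\rangle\ge\lambda\,(\langle u^*,x\rangle+t)\qquad(x\in B,\ t>0).\tag{3.8}$$

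Suppose that $y^*=0$. Taking $x=0$ gives $\lambda=0$, so $z_1^*\ne0$ and $z_1^*\circ k\ge0$ on $B$. This is impossible, because $sa\in B$ and $k(sa)\le sk(a)<0$ for small $s>0$. Hence $y^*\ne0$.

Letting $t\downarrow0$ in (3.8) shows that $0$ is a local, hence global, minimizer of the convex function $y^*\circ f+z_1^*\circ k-\lambda u^*$. By Proposition 2.1,

$$\lambda u^*\in\partial(y^*\circ f)(0)+\partial(z_1^*\circ k)(0).$$

Put $z_2^*=\lambda z^*$. Then $\langle z_2^*,h(0)\rangle=0$ and $\lambda u^*\in\partial(z_2^*\circ h)(0)$, which gives (3.2). $\square$

**Remark 3.1.** Neither qualification condition can simply be omitted. Let $Y=Z=\mathbb R$ with the usual order, $g=0$ and $\bar x=0$.

- For $f(x)=x_2$, $h(x)=x_1$ and $k(x)=x_1+x_2^2$ on $\mathbb R^2$, the Slater condition holds.
- For $f(x)=x$, $h=0$ and $k(x)=x^2$ on $\mathbb R$, inequality (3.1) holds.

In both examples $\bar x$ is a solution, but (3.2) forces $y^*=0$.

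The two other necessary conditions of [7] were not used above, and the same argument proves them too.

**Corollary 3.2** [6; 7, Corollary 3.6]. *Let $k=0$, and let $\bar x$ be a local weak minimal solution of $(P)$ at which $f$ is continuous. Then the conclusion of Theorem 3.1 holds with $z_1^*=0$.*

*Proof.* Here $C=X$, so (3.1) holds. Repeat the proof without the inequality $k(x)<0$ in (3.7), which served only to ensure that $x\in C$. In Step 3, $y^*=0$ forces $\lambda=0$, and this is already a contradiction. $\square$

For a closed set $C\ni\bar x$, the Clarke tangent cone $K$ at $\bar x$ is a closed convex cone. Every $x\in K$ satisfies $d(\bar x+sx,C)=o(s)$ as $s\downarrow0$, and the Clarke normal cone $N^c_C(\bar x)$ is the negative polar of $K$ [1, Section 2.4]. We write $N_S(\bar x)$ for the set of functionals that are nonpositive on $S-\bar x$.

**Proposition 3.3** [7, Theorem 3.2]. *Let $C$ be any closed set and $S$ any open convex set satisfying (3.1). Let $\bar x$ be a local weak minimal solution for $f-g$ on $C\setminus S$, with $f$ continuous at $\bar x$. Then for each $T\in\partial^vg(\bar x)$ there is a positive $y^*\ne0$ with*

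$$y^*\circ T\in\partial(y^*\circ f)(\bar x)+N_C^c(\bar x)-N_S(\bar x).$$

*Proof.* Normalize $\bar x,f,g,T$ as before, so that (3.3) holds. Take $u^*=0$ if $0\notin\overline S$. Otherwise separate $0$ from $S$ by a functional $u^*$ that is negative on $S$. Then $u^*\in N_S(0)$ and (3.4) holds. Choose $e$ and $B$ and rescale $u^*$ as in Step 2, to obtain (3.5).

Suppose that $x\in B\cap K$ and $t>0$ satisfy the first and third inequalities of (3.7). For small $s>0$ we have $s(1+t)<1$ and, by (3.5), $d(sx,C\setminus S)<rst$. So $C\setminus S$ contains a point $w=sx+stv$ with $v\in B$. Then $w\in B$ and $f(w)\le s(f(x)+te)<0$, contrary to (3.3).

Lemma 2.2 now gives (3.8) on $B\cap K$ without the term in $k$, and $y^*\ne0$ as in Corollary 3.2. Let $t\downarrow0$ and apply Proposition 2.1 to $y^*\circ f$ and the indicator function of $K$. We obtain $\lambda u^*\in\partial(y^*\circ f)(0)+N^c_C(0)$, with $\lambda u^*\in N_S(0)$. $\square$

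## 4. Sufficient optimality conditions

For a scalar function $\varphi$, let $\partial_\varepsilon\varphi(\bar x)$ be the set of $x^*\in X^*$ such that $\varphi(x)\ge\varphi(\bar x)+\langle x^*,x-\bar x\rangle-\varepsilon$ for all $x$. As in [7, 12], $g$ is *lower semicontinuous* if, for every $x\in X$, every $b\in Y$ with $b\le g(x)$ and every neighborhood $V$ of $0$ in $Y$, it maps some neighborhood of $x$ into $(b+V+Y^+)\cup\{+\infty\}$.

The hypotheses of [7, Theorem 4.3] include the lower semicontinuity of $g$. They also require, for some positive $y^*\ne0$ and some $T\in\partial^vk(\bar x)$, that

$$\partial_\varepsilon(y^*\circ g)(\bar x)+\partial(z^*\circ h)(\bar x)-z^*\circ T\subset\partial_\varepsilon(y^*\circ f)(\bar x)$$

for all $\varepsilon>0$ and all positive $z^*$ vanishing at $h(\bar x)-k(\bar x)$. Feasibility of $\bar x$ is tacit there. The choice $z^*=0$ is always allowed, and it gives

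$$\partial_\varepsilon(y^*\circ g)(\bar x)\subset\partial_\varepsilon(y^*\circ f)(\bar x)\quad\text{for all }\varepsilon>0.\tag{4.1}$$

So Theorem 4.3 and Corollary 4.4 of [7] follow from the next statement. It is the sufficiency part of Hiriart-Urruty's criterion [9], and we include the standard argument for completeness.

**Theorem 4.1.** *Let $\bar x$ be feasible for $(P)$, let $g$ be lower semicontinuous, and let (4.1) hold for some positive $y^*\ne0$. Then no $x\in X$ satisfies $(f-g)(x)<(f-g)(\bar x)$. In particular, $\bar x$ is a local weak minimal solution of $(P)$.*

*Proof.* Put $\varphi=y^*\circ f$ and $\psi=y^*\circ g$. Given $x$ and a real number $\alpha<\psi(x)$, choose $b\le g(x)$ in $Y$ with $\langle y^*,b\rangle>\alpha$. Taking $V=\{y:\langle y^*,b+y\rangle>\alpha\}$ shows that $\psi>\alpha$ near $x$. Thus the proper convex function $\psi$ is lower semicontinuous, and so it is the supremum of its continuous affine minorants [4, Chapter I, Proposition 3.1].

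Let $\ell$ be such a minorant, and let $\varepsilon>\psi(\bar x)-\ell(\bar x)$. The linear part of $\ell$ belongs to $\partial_\varepsilon\psi(\bar x)$, hence to $\partial_\varepsilon\varphi(\bar x)$. Therefore

$$\varphi(x)\ge\varphi(\bar x)+\ell(x)-\ell(\bar x)-\varepsilon\qquad(x\in X).$$

Let $\varepsilon\downarrow\psi(\bar x)-\ell(\bar x)$ and take the supremum over $\ell$. This gives

$$\varphi(x)\ge\psi(x)+\varphi(\bar x)-\psi(\bar x).$$

If $f(x)$ is finite, it follows that $g(x)$ is finite and that $\langle y^*,(f-g)(x)-(f-g)(\bar x)\rangle\ge0$. If not, then $(f-g)(x)=+\infty$. In either case $(f-g)(x)<(f-g)(\bar x)$ is impossible. $\square$
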